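# The Exact Gain of Diversified Label Sampling over Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does an active learner gain by spreading its uncertain queries over the sample space? To support their ScatterSample method, Dai et al. compare the mean squared errors of plain and diversified uncertainty sampling for a Gaussian process with squared length scale $\theta$. Their lower bound on the error ratio grows at most linearly in $\theta$. It requires one-dimensional features, a gap between the cluster radii, and clusters about $\theta\log\theta$ apart. We determine the order of this ratio. It is $\theta^2$ in their setting. With $d$ features and $q$ queries per cluster it is $\theta^k$, where $k$ is the largest integer with $\binom{d+k}{d}\le q+1$, and no sampling rule has a larger exponent. Our error lower bounds are uniform in the number of clusters, need only a separation of order $\sqrt\theta$, and hold in expectation without any gap. In one dimension we also show that diversification can lose below a separation of order $\sqrt{\theta/\log\theta}$, and that this order is sharp. Finally, we prove a guarantee for the $k$-means++ rule that ScatterSample runs in practice.

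## 1 Introduction

What is the price of labeling only the most uncertain nodes? These nodes tend to be neighbors, so their labels are largely redundant. ScatterSample [DIA+22] avoids the redundancy by clustering the uncertain nodes of a graph in a space of propagated features and labeling representatives of the clusters.

The main theorem of [DIA+22] models the label as a Gaussian process (GP) on $m$ intervals of the real line. The intervals have radii $d_1\le\dots\le d_m$, with $d_m^2\le\tau\sum_{i<m}d_i^2$, and their centers are at least $\delta$ apart. Once the centers are labeled, MaxUncertainty queries the $2m$ most uncertain nodes, while DiverseUncertainty queries the two most uncertain nodes of each interval. With $r_m=e^{-d_m^2/(2\theta)}$, the theorem states that

$$
\frac{\mathrm{MSE}(\mathrm{Max})}{\mathrm{MSE}(\mathrm{Div})}\ \ge\ \frac{1}{2(1+\tau)}\,\frac{1+r_m^2}{1-r_m}-\frac83, \tag{1}
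$$

provided that

$$
d_m^2\ge d_{m-1}^2+4\log\theta,\qquad 
\delta\ge d_m+\max\Big\{\sqrt{d_m^2+\theta\log (9m)},\ 2\theta\log\tfrac{3\sqrt m}{1-r_m}\Big\}. \tag{2}
$$

For large $\theta/d_m^2$, the right side of (1) is of order $\theta/d_m^2$.

**Challenges of a sharp comparison.** The hard part is to bound the error from below.

- *Challenge 1:* The Gaussian kernel extrapolates. Enough labels in one cluster reveal the function in distant clusters, and MaxUncertainty may put its whole budget in one place. The clusters therefore cannot be treated as independent.
- *Challenge 2:* Without a gap between the radii, we do not know where the most uncertain nodes are.

**Our approach.** For the first challenge we prove an isolation lemma. However the labels are placed, they extrapolate accurately into only a small fraction of the clusters. The proof combines a dimension count in complex space with Hörmander's $\bar\partial$-estimate. For the second challenge, an occupancy argument shows that the top-ranked nodes miss a constant fraction of the clusters on average, wherever the uncertainty is concentrated.

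**Our contributions.**

- **Exact order.** The ratio has order $(\theta/d_m^2)^k$ in every dimension and for every budget, and this is optimal over all sampling rules (Theorem 5.1). In the setting of (1) the order is quadratic, and we give explicit constants (Theorem 5.3).
- **Sharp separation.** A separation $\delta$ costs at most a factor $e^{-C(1+\theta/\delta^2)}$. For $d=1$, only the constant in this exponent can be improved (Theorem 5.4).
- **The implemented algorithm.** Selection by $k$-means++ attains the optimal exponent up to a constant factor, once its candidate set exceeds an explicit threshold (Theorem 5.5).

## 2 Related Work

**Batch active learning.** The redundancy of top-ranked batches is well known [KvAG19]. Remedies based on clustering appear in [Zhd19, AZK+19], and [GWZ22] gives excess-risk rates for a different batch algorithm. The closest work to ours is [DIA+22], from which we take the model and the three sampling rules. We know of no later improvement of (1).

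**Flat limits and clustered nodes.** For a fixed design, Gaussian interpolation approaches polynomial interpolation as the length scale grows [DF02, BU19, BATU22]. This theory explains the exponent $k$ within a single cluster, and we do not claim that local phenomenon as new. Our variance upper bounds are also variants of known ones [Yar13, KO26]. Karvonen and Oates [KO26] emphasize the extrapolation behind Challenge 1.

Spectra of Fourier matrices with several clusters of nodes are studied in [KN19, Li24, DB26]. The separation required by the cluster bounds of [KN19, Li24] grows with the size of the most crowded cluster, which for MaxUncertainty can exceed $qm$. Our isolation lemma involves only the total number of labels.

**Proof techniques.** Forcing zeros through a singular weight in Hörmander's estimate is Bombieri's method [Bom70]. It was applied to interpolation in Fock spaces in [BO95]. Our dimension count is in the spirit of Landau [Lan67], and the eigenvalue bound it uses is a version of [NW92] for complex nodes. The analysis of $k$-means++ adapts the progress argument of [ADK09] and Yomdin's approach to Remez inequalities for discrete sets [Yom11].

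## 3 Preliminaries

**Problem statement.** We identify a node with its propagated feature vector in $\mathbb R^d$. The sample space consists of $m\ge2$ closed balls $S_i$, with centers $c_i$ and radii $0<d_1\le\dots\le d_m$. The centers are at least $\delta$ apart. The feature distribution is $\mu=\sum_i p_i\mu_i$, where $p_i>0$ and $\mu_i$ is uniform on $S_i$. The unlabeled *pool* consists of $N$ independent draws from $\mu$.

**Gaussian process model.** Labels are exact values of a GP $f$ with known mean and covariance $K(x,x')=e^{-|x-x'|^2/(2\theta)}$. For a finite labeled set $X$, put

$$
v_X(x)=\operatorname{Var}\big(f(x)\mid f|_X\big),\qquad \mathrm{MSE}(X)=\int v_X\,d\mu .
$$

Thus $\mathrm{MSE}(X)$ is the expected squared error of the posterior mean. Adding labels never increases $v_X$.

## 4 Sampling methods

Every method first labels the centers $X_0=\{c_1,\dots,c_m\}$ and ranks the pool by the uncertainty $v_{X_0}$. It then labels a batch of at most $B=qm$ further nodes, where $q\ge1$ is an integer.

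- **MaxUncertainty (Max)** takes the $B$ highest-ranked nodes.
- **DiverseUncertainty (Div)** takes the $q$ highest-ranked nodes of each cluster. Statements about this rule assume that each cluster contains at least $q$ nodes.
- **The $k$-means++ rule** [DIA+22, Algorithm 2] takes a set $\mathcal C$ of at least $B$ highest-ranked nodes as candidates. It seeds $B$ means among them by $k$-means++ [AV07], runs any number of Lloyd iterations, and labels the candidate nearest to each mean. A mean with an empty cell stays in place.

The bound (1) concerns the first two rules with $d=1$ and $q=2$.

## 5 Theoretical analysis

This section states and interprets the results. The proofs are in the appendices.

### 5.1 Analysis setup

Define

$$
\varepsilon=\frac{d_m^2}{\theta},\qquad V=\sum_i\frac{p_id_i^2}{\theta},\qquad w_i=\frac{p_id_i^2}{\theta V},\qquad k=\max\Big\{n\ge 0:\binom{d+n}{d}\le q+1\Big\}.
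$$

We assume throughout that $\varepsilon\le1$ and $\delta>4d_m$. For $\varepsilon>1$, the right side of (1) is negative.

Let $\tau$ be the least number with $w_i\le\tau(1-w_i)$ for all $i$, so that $w_i\le\tau/(1+\tau)$. For equal masses $p_i$, this is the best $\tau$ in (1). We call the clusters *$\kappa$-balanced* if $d_m\le\kappa d_1$ and $1/\kappa\le mp_i\le\kappa$ for all $i$. Balanced clusters satisfy $m\tau\le2\kappa^4$ for every $m$.

A finite set $Y\subset S_i$ is *$(n,\Lambda)$-norming* if $\sup_{S_i}|P|\le\Lambda\max_Y|P|$ for all real polynomials $P$ of degree at most $n$. In this section, $\Lambda$ is the least constant for which the points labeled by Div in each cluster, including the center, are $(k,\Lambda)$-norming.

### 5.2 MaxUncertainty vs DiverseUncertainty

On a small cluster, each further order of the Taylor expansion of $f$ has a variance smaller by a factor of about $\varepsilon$. The center reveals only the constant term. With $q$ more labels, Div recovers the expansion through degree $k$. Max leaves the gradient unknown in many clusters. The following theorem shows that labels in other clusters do not upset this picture.

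**Theorem 5.1.** *Let $m\tau\le\kappa$. There is a constant $C$, depending only on $d,q,\kappa$, such that the following hold with $L=e^{-C(1+\theta/\delta^2)}$.*

*(a) We have $\mathrm{MSE}(\mathrm{Max})\le V$, and $\mathbb E\,\mathrm{MSE}(\mathrm{Max})\ge LV$ for every pool size $N\ge B$. Moreover, $\mathrm{MSE}(\mathrm{Max})\ge LV$ whenever the batch of Max lies in one cluster.*

*(b) We have $\mathrm{MSE}(\mathrm{Div})\le C\Lambda^2\varepsilon^kV$. For $d=1$, $\Lambda$ may be replaced by $1$.*

*(c) If the clusters are $\kappa$-balanced, every batch of at most $B$ points of the sample space has $\mathrm{MSE}\ge L\varepsilon^kV$.*

*In particular, if the batch of Max lies in one cluster, then*

$$
\frac{L}{C\Lambda^2}\Big(\frac{\theta}{d_m^2}\Big)^{k}\ \le\ \frac{\mathrm{MSE}(\mathrm{Max})}{\mathrm{MSE}(\mathrm{Div})}\ \le\ \frac1L\Big(\frac{\theta}{d_m^2}\Big)^{k}, \tag{3}
$$

*where the upper bound assumes balance. If the numerator is replaced by its expectation, no condition on the batch is needed.*

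For $\delta\ge\sqrt\theta$, the factor $L$ is bounded below independently of $\theta$, $m$ and $N$. For $d=1$ the exponent is $k=q$. With the budget $q=2$ of [DIA+22], the exponent is $2$ for $d=1$, is $1$ for $d=2$, and is $0$ for $d\ge3$. So (1) cannot extend to three or more features without a larger budget.

The next proposition shows that the condition on the batch is mild and that $\Lambda$ does not affect the exponent.

**Proposition 5.2.**

*(i) If the maximum of $v_{X_0}$ over the sample space is attained in only one cluster, the batch of Max lies in that cluster with probability tending to one as $N\to\infty$. For $d=1$, $\theta\ge2$ and $\varepsilon\le1$, condition (2) implies both this hypothesis and $\delta>4d_m$.*

*(ii) Almost surely, $\Lambda$ has a finite upper bound that depends only on $d$, $q$ and the relative positions $(x-c_i)/d_i$ of the pool nodes. The bound does not depend on $\theta$ or on the centers.*

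*(iii) For $\kappa$-balanced clusters, with probability tending to one as $N\to\infty$, one can choose $q$ nodes from the more uncertain half of each cluster so that Theorem 5.1(b) holds with $\Lambda\le C(d,q,\kappa)$.*

In the original setting we obtain explicit constants.

**Theorem 5.3.** *Let $d=1$ and $q=2$. If the batch of Max lies in one cluster, then*

$$
\frac{\mathrm{MSE}(\mathrm{Max})}{\mathrm{MSE}(\mathrm{Div})}\ \ge\ \frac{105}{88}\cdot\frac{e^{-\varepsilon}}{1+\tau}\Big(1-\frac{108\,m\tau\theta}{\delta^2}\Big)\Big(\frac{\theta}{d_m^2}\Big)^2. \tag{4}
$$

*For $\delta^2\ge324\,m\tau\theta$, this is at least the right side of (1).*

*Suppose further that the batch of Max lies in $S_m$ and that, as in the idealization of [DIA+22], Div labels both endpoints of each cluster. Fix $m$, the masses and the radii, and let $\theta\to\infty$ and $\delta^2/\theta\to\infty$. Then the ratio equals*

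$$
(1+o(1))\,\frac{105}{4}\,\theta^2\,\frac{\sum_{i<m}p_id_i^2}{\sum_{i\le m}p_id_i^6}.
$$

For fixed $m,\tau$ and large $\theta$, condition (2) implies $\delta^2\ge324\,m\tau\theta$. Some restriction on $m\tau$ is unavoidable. When the batch consists of $2m$ distinct nodes, as it does here, the ratio can tend to zero under (2) as $m\tau\to\infty$ (Remark D.1). Under this reading, (1) needs such a restriction too.

### 5.3 Separation of the clusters

Closely packed clusters learn from each other's centers. If one more cluster lies far from them, Max is right to spend its whole budget there. This example matches the factor $L$.

**Theorem 5.4.** *Let $d=1$ and $4d_m<\delta\le\sqrt\theta/2$. There is a configuration with equal masses and equal radii such that, with probability tending to one as $N\to\infty$,*

$$
\frac{\mathrm{MSE}(\mathrm{Max})}{\mathrm{MSE}(\mathrm{Div})}\le C_q\,e^{-\theta/(2\delta^2)}\Big(\frac{\theta}{d_m^2}\Big)^{q}.
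$$

Hence $\delta$ must be at least of order $\sqrt\theta$ to guarantee the full gain. Now fix $d_m$ and write $\delta^2=\theta/(\alpha\log\theta)$. The lower bound in (3) has order $\theta^{q-C\alpha}$, while the example has a ratio of order at most $\theta^{q-\alpha/2}$. In one dimension, $\sqrt{\theta/\log\theta}$ is therefore the scale at which a guaranteed gain turns into a possible loss.

### 5.4 Selecting nodes with $k$-means++

This rule is not told which cluster a candidate belongs to. It still spreads its labels well enough to recover a Taylor polynomial of high degree in every cluster.

**Theorem 5.5.** *Let the clusters be $\kappa$-balanced and let $0<\gamma\le1$. Call $\mathcal C$ representative if it contains at least $\gamma N/m$ nodes of every cluster.*

*(a) There are $c,C>0$, depending only on $d,\kappa,\gamma$, such that with $k'=\lfloor cq^{1/d}\rfloor$ the $k$-means++ rule satisfies*

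$$
\Pr\big[\mathcal C\text{ is representative and }\mathrm{MSE}>(C\varepsilon)^{k'+1}\big]\le Be^{-cN/B}+me^{-\gamma q/8}.
$$

*(b) Fix $m$, $q$, the masses and the radii. Let $|\mathcal C|=\lfloor\rho N\rfloor$ with $0<\rho<1$, and put*

$$
\rho_*=\sum_ip_i\big(1-(d_1/d_i)^d\big).
$$

*For large enough $\theta$ and $\delta^2/\theta$, the following holds with probability tending to one as $N\to\infty$. If $\rho>\rho_*$, then $\mathcal C$ is representative for some $\gamma$ independent of $\theta$, $q$ and $N$. If $\rho<\rho_*$, then $\mathrm{MSE}\ge c'/\theta$ with $c'>0$ independent of $\theta$.*

By Theorem 5.1(a), representative candidates give a gain over Max of order at least $\varepsilon^{-k'}$ when $\delta\ge\sqrt\theta$. Since $k\le(d!\,(q+1))^{1/d}$, Theorem 5.1(c) shows that this exponent is optimal up to a constant factor for large $q$. Below the threshold $\rho_*$ the gain stays bounded. This is consistent with the experiments of [DIA+22], where accuracy rises quickly as the candidate set first grows.

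## 6 Conclusion

We have determined the benefit of diversification in the GP model of [DIA+22].

- The error ratio has exact order $(\theta/d_m^2)^k$, which is quadratic in the original setting.
- A separation of order $\sqrt\theta$ suffices for any number of balanced clusters, and it is necessary for the full gain when $d=1$.
- The $k$-means++ rule has a near-optimal exponent once its candidate set is large enough.

The results concern one sampling round, exact labels and an isotropic Gaussian kernel. We leave open the best constant in the exponent of $L$ and the exact exponent of the $k$-means++ rule.

## References

[ADK09] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. APPROX-RANDOM, 2009.

[AV07] D. Arthur, S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA, 2007.

[AZK+19] J. Ash, C. Zhang, A. Krishnamurthy, J. Langford, A. Agarwal. Deep batch active learning by diverse, uncertain gradient lower bounds. arXiv:1906.03671.

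[BATU22] S. Barthelmé, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.

[BG73] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in n variables. Math. USSR Izv. 7, 1973.

[BO95] B. Berndtsson, J. Ortega-Cerdà. On interpolation and sampling in Hilbert spaces of analytic functions. J. Reine Angew. Math. 464, 1995.

[Bom70] E. Bombieri. Algebraic values of meromorphic maps. Invent. Math. 10, 1970.

[BU19] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.

[DB26] N. Diab, D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.

[DF02] T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl. 43, 2002.

[DIA+22] Z. Dai, V. Ioannidis, S. Adeshina, Z. Jost, C. Faloutsos, G. Karypis. ScatterSample: diversified label sampling for data efficient graph neural network learning. arXiv:2206.04255.

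[GWZ22] C. Gentile, Z. Wang, T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448.

[Hör90] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[KN19] S. Kunis, D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. arXiv:1907.07119.

[KO26] T. Karvonen, C. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[KvAG19] A. Kirsch, J. van Amersfoort, Y. Gal. BatchBALD: efficient and diverse batch acquisition for deep Bayesian active learning. NeurIPS, 2019.

[Lan67] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117, 1967.

[Li24] W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.

[NW92] F. Narcowich, J. Ward. Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices. J. Approx. Theory 69, 1992.

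[Won93] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159, 1993.

[Yar13] D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. J. Approx. Theory 166, 2013.

[Yom11] Y. Yomdin. Remez-type inequality for discrete sets. Israel J. Math. 186, 2011.

[Zhd19] F. Zhdanov. Diverse mini-batch active learning. arXiv:1901.05954.

## Appendix A. Bounds on the posterior variance

In Appendices A–D we measure lengths in units of $\sqrt\theta$. The radii become $a_i=d_i/\sqrt\theta\le1$ and the separation becomes $\eta=\delta/\sqrt\theta>4a_m$. Every labeled set $X$ lies in the sample space and contains $X_0$.

The Fock space consists of the entire functions $F(z)=\sum_\alpha F_\alpha z^\alpha$ on $\mathbb C^d$ with

$$
\|F\|^2=\pi^{-d}\int_{\mathbb C^d}|F|^2e^{-|z|^2}=\sum_\alpha\alpha!\,|F_\alpha|^2<\infty .
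$$

Its reproducing kernel is $e^{z\cdot\bar w}$. The normalized kernel functions at real points $x,x'$ therefore have inner product $K(x,x')$. A conditional variance is a squared distance to a linear span, so

$$
v_X(x)=e^{-|x|^2}\max\big\{|F(x)|^2:\ \|F\|\le1,\ F|_X=0\big\}. \tag{5}
$$

This holds for any choice of origin in $\mathbb R^d$, and the maximizer can be taken with real coefficients.

**Lemma A.1 (upper bounds).**

*(i) For $y\in X$, we have $v_X(x)\le1-e^{-|x-y|^2}\le|x-y|^2$.*

*(ii) If $d=1$ and $x_1,\dots,x_n\in X$ are distinct, then $v_X(x)\le\frac1{n!}\prod_j(x-x_j)^2$.*

*(iii) If $X\cap S_i$ is $(n,\Lambda)$-norming, then $v_X\le4e\Lambda^2a_i^{2n+2}$ on $S_i$.*

*Proof.* For (i), condition on $f(y)$ alone.

For (ii), we may assume $x=0\notin X$. Let $F$ be admissible in (5). By Jensen's formula and the convexity of the exponential, the mean of $|F|^2$ on the circle $|z|=R$ is at least $|F(0)|^2R^{2n}/\prod_jx_j^2$. Integrating against $2Re^{-R^2}dR$ gives $1\ge|F(0)|^2\,n!/\prod_jx_j^2$.

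For (iii), put $c_i=0$. Let $T$ be the Taylor polynomial of degree $n$ of an admissible $F$ with real coefficients. By Cauchy–Schwarz, on $S_i$,

$$
|F-T|^2\le R^2:=\sum_{j>n}a_i^{2j}/j!\le e\,a_i^{2n+2}.
$$

Hence $|T|\le R$ on $X\cap S_i$, and $|F|\le(1+\Lambda)R\le2\Lambda R$ on $S_i$. ∎

**Lemma A.2 (lower bounds).** *Put $c_i=0$, and let $P\ne0$ be a real polynomial of degree at most $n$ that vanishes on $X\cap S_i$. Suppose that an entire function $G$ vanishes on $X\setminus S_i$ and satisfies $|G(z)|\le Me^{s|z|^2}$ with $0\le s<1/2$. Then*

$$
v_X(x)\ge e^{-|x|^2}(1-2s)^{n+d}\,\frac{P(x)^2|G(x)|^2}{M^2\|P\|^2}. \tag{6}
$$

*In particular, if $s_i:=\sum_{y\in X\setminus S_i}|y-c_i|^{-2}<1/2$, then for $x\in S_i$,*

$$
v_X(x)\ge e^{-a_i^2}(1-s_i)^2(1-2s_i)^{n+d}\,\frac{P(x)^2}{\|P\|^2}. \tag{7}
$$

*Proof.* Monomials are orthogonal for radial weights, so

$$
\|PG\|^2\le M^2\sum_\alpha\alpha!\,P_\alpha^2\,(1-2s)^{-|\alpha|-d}.
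$$

Substituting $PG/\|PG\|$ in (5) gives (6). For (7), take

$$
G(z)=\prod_{y\in X\setminus S_i}\Big(1-\frac{(z\cdot y)^2}{|y|^4}\Big).
$$

Then $|G(z)|\le e^{s_i|z|^2}$. On $S_i$ every factor lies in $[0,1]$, so $G(x)\ge1-s_i|x|^2\ge1-s_i$. ∎

## Appendix B. The isolation lemma

The sums $s_i$ can grow with $m$, so Theorem 5.1 needs a different function $G$. We use the following form of Hörmander's estimate [Hör90, Theorem 4.4.2].

*If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a locally square-integrable solution with*

$$
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}. \tag{8}
$$

**Lemma B.1 (isolation).** *For every integer $J\ge1$ there is $C=C(d,J)$ with the following property. Let $X$ be any labeled set and put $M=e^{C(1+\eta^{-2})}$. For all but at most $2|X|/J$ "exceptional" indices $i$, there is an entire function $G$ with*

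$$
G(c_i)=1,\qquad G|_{X\setminus S_i}=0,\qquad |G(z)|\le Me^{|z-c_i|^2/8}\quad(z\in\mathbb C^d).
$$

*Proof.* In this proof $C$ denotes constants that depend only on $d$ and $J$. Put $\ell=\min(\eta,1)/(6J)$ and define the complex shells

$$
A_{ij}=\{z\in\mathbb C^d:(2j-1)\ell\le|z-c_i|\le2j\ell\},\qquad 1\le i\le m,\quad 1\le j\le J.
$$

Different shells are at least $\ell$ apart, and $|\operatorname{Im}z|\le2J\ell$ on each of them.

For $\lambda>0$, let $\|\cdot\|_\lambda$ be the $L^2$ norm for the centered Gaussian law on $\mathbb R^d$ with covariance $\lambda^{-1}\mathrm{Id}$. For $z\in\mathbb C^d$, put $e_z(\omega)=e^{\mathrm i\,\omega\cdot z}$. Gaussian integration gives

$$
\|e_z\|_\lambda^2=e^{2|\operatorname{Im}z|^2/\lambda},\qquad
\frac{|\langle e_z,e_w\rangle_\lambda|}{\|e_z\|_\lambda\|e_w\|_\lambda}=e^{-|z-w|^2/(2\lambda)}. \tag{9}
$$

Set $\lambda_1=16d$.

*Step 1: points in different shells are quantitatively independent.* Let $z_1,\dots,z_n$ lie in different shells, and let $g=\sum_l\xi_le_{z_l}$ with $\sum_l|\xi_l|^2=1$. We claim that

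$$
\|g\|_{\lambda_1}^2\ge\sigma:=e^{-C/\ell^2}. \tag{10}
$$

By volume comparison in $\mathbb R^{2d}$, at most $(2j+3)^{2d}$ of the points have a distance in $[j\ell,(j+1)\ell)$ from a given one. The off-diagonal absolute row sums of the normalized Gram matrix in (9) are therefore at most

$$
\sum_{j\ge1}(2j+3)^{2d}e^{-j^2\ell^2/(2\lambda)}.
$$

This is at most $1/2$ for $\lambda\le\lambda_0:=c_0\ell^2$, where $c_0\in(0,1]$ depends only on $d$. For $\lambda\in\{\lambda_0/2,\lambda_0\}$ we also have $1\le\|e_{z_l}\|_\lambda^2\le e^{16J^2/c_0}$. At these two values, Gershgorin's theorem gives $1/2\le\|g\|_\lambda^2\le C$.

The function

$$
I(\lambda)=\int_{\mathbb R^d}|g|^2e^{-\lambda|\omega|^2/2}\,d\omega=(2\pi/\lambda)^{d/2}\|g\|_\lambda^2
$$

is log-convex by Hölder's inequality. We have just shown that $I(\lambda_0)/I(\lambda_0/2)\ge e^{-C}$. Hence

$$
I(\lambda_1)\ge I(\lambda_0)\Big(\frac{I(\lambda_0)}{I(\lambda_0/2)}\Big)^{2(\lambda_1-\lambda_0)/\lambda_0}\ge I(\lambda_0)\,e^{-2C\lambda_1/\lambda_0}.
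$$

Since $\lambda_1\ge\lambda_0$, this proves (10).

*Step 2: most clusters have a shell with no accurate extrapolation.* Work with the norm $\|\cdot\|_{\lambda_1}$. Let $W=\operatorname{span}\{e_x:x\in X\}$, let $\Pi$ be the orthogonal projection onto $W^\perp$, and put $D(z)=\|\Pi e_z\|_{\lambda_1}^2$. Call $i$ exceptional if each of its $J$ shells contains a point with $D\le\sigma/2$.

Suppose that $m'$ indices are exceptional. Choose one such point in each of their shells, giving $n=Jm'$ points $z_l$. The Gram matrix of the $e_{z_l}$ is the sum of two matrices: the Gram matrix of their projections onto $W$, and the Gram matrix $R$ of the vectors $\Pi e_{z_l}$. The first has rank at most $|X|$. On its kernel, the quadratic form of $R$ is at least $\sigma$ by (10). Therefore

$$
(n-|X|)\,\sigma\le\operatorname{tr}R=\sum_lD(z_l)\le n\sigma/2,
$$

which gives $m'\le2|X|/J$.

*Step 3: construction of $G$.* Let $i$ be non-exceptional. A real translation acts on the $e_z$ by a common unitary multiplication, so we may put $c_i=0$. Choose a shell $A=A_{ij}$ on which $D>\sigma/2$. It does not meet $X$, because $D=0$ on $X$. Let $\chi:\mathbb C^d\to[0,1]$ be smooth, equal to $1$ inside the inner sphere of $A$ and to $0$ outside the outer sphere, with $|\nabla\chi|\le C/\ell$.

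The map $z\mapsto\Pi e_z$ is holomorphic and not identically zero. Hence $\varphi=d\cdot\log D$ is plurisubharmonic. By (9),

$$
\varphi(z)\le 2d\,|z|^2/\lambda_1=|z|^2/8 .
$$

The form $\bar\partial\chi$ is supported in $A$, so (8) gives a solution of $\bar\partial u=\bar\partial\chi$ with

$$
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le C\ell^{-2}(\sigma/2)^{-d}\le e^{C/\ell^2}. \tag{11}
$$

After changing $u$ on a null set, $G=\chi-u$ is entire, and so $u$ is continuous.

Near each $x\in X$ we have $D(z)\le\|e_z-e_x\|_{\lambda_1}^2=O(|z-x|^2)$. Thus $e^{-\varphi}$ is at least a positive multiple of $|z-x|^{-2d}$, which is not integrable near $x$ in $\mathbb R^{2d}$. So (11) forces $u(x)=0$, and $G=\chi$ on $X$. In particular $G(0)=1$. The points of $X\setminus S_i$ have modulus at least $3\eta/4>2J\ell$, so $G$ vanishes on them.

Finally, $(1+|z|^2)^2\le Ce^{|z|^2/8}$. Together with (11) and the bound on $\varphi$, this gives $\int|G|^2e^{-|z|^2/4}\le e^{C/\ell^2}$. The reproducing kernel for the weight $e^{-|z|^2/4}$ is $(4\pi)^{-d}e^{z\cdot\bar w/4}$, so $|G(z)|^2\le e^{C/\ell^2}e^{|z|^2/4}$. Since $\ell^{-2}\le36J^2(1+\eta^{-2})$, the lemma follows. ∎

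**Corollary B.2.** *If $i$ is not exceptional and $|X\cap S_i|<\binom{d+n}{d}$, then*

$$
\int v_X\,d\mu_i\ge e^{-C(1+\eta^{-2})}a_i^{2n},\qquad C=C(d,J,n).
$$

*Proof.* Put $c_i=0$ and take $G$ from Lemma B.1. We have $|G-1|\le3M$ on $|z|\le2$. By the Schwarz lemma, $|G|\ge1/2$ on the ball $|z|\le b:=a_i/(3M)$.

Counting dimensions, there is a real polynomial $Q$ of degree at most $n$ with $\|Q\|=1$ such that $P(z)=Q(z/b)$ vanishes on $X\cap S_i$. Since $b\le1$, we have $\|P\|^2\le b^{-2n}$. By equivalence of norms, the mean of $Q^2$ on the real unit ball is bounded below in terms of $d$ and $n$. The ball $|x|\le b$ has $\mu_i$-measure $(3M)^{-d}$. Integrating (6) over it, with $s=1/8$, gives

$$
\int v_X\,d\mu_i\ge c(d,n)\,M^{-2-d-2n}a_i^{2n}.\qquad∎
$$

## Appendix C. Proofs of Theorem 5.1 and Proposition 5.2

**Proof of Theorem 5.1.** (a) Lemma A.1(i) gives $\mathrm{MSE}\le\sum_ip_ia_i^2=V$.

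For the lower bounds, let $\beta$ be the sum of the $w_i$ over the clusters that receive no node of the batch. Apply Lemma B.1 with $J=\lceil4\kappa(q+1)e^{q\kappa}\rceil$. Since $|X|\le(q+1)m$ and $w_i\le\tau\le\kappa/m$, the exceptional clusters have total weight at most $e^{-q\kappa}/2$. Corollary B.2 with $n=1$ gives

$$
\mathrm{MSE}(\mathrm{Max})\ge e^{-C(1+\eta^{-2})}\big(\beta-\tfrac12e^{-q\kappa}\big)V .
$$

If the batch lies in one cluster, then $\beta\ge1/(1+\tau)\ge e^{-q\kappa}$, as required.

It remains to show that $\mathbb E\beta\ge e^{-q\kappa}$ in general. The score $v_{X_0}$ is real analytic and nonconstant, so its level sets have measure zero. Given the $(B+1)$-st largest score $t$, the top $B$ nodes, in random order, are independent draws from $\mu(\,\cdot\mid v_{X_0}>t)$. If $N=B$, they are independent draws from $\mu$. Let $\pi_i$ be the mass of $S_i$ under this law. By Jensen's inequality, the conditional expectation of $\beta$ is

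$$
\sum_iw_i(1-\pi_i)^B\ge\Big(1-\sum_iw_i\pi_i\Big)^B\ge(1+\tau)^{-B}\ge e^{-q\kappa}.
$$

(b) Apply Lemma A.1(iii) and $\sum_ip_ia_i^{2k+2}\le\varepsilon^kV$. For $d=1$ we have $k=q$, and Lemma A.1(ii) gives $v_X\le4^qa_i^{2q+2}/(q+1)!$ on $S_i$.

(c) At most $qm/(q+1)$ clusters receive more than $q$ points of the batch. So at least $m/(q+1)$ clusters satisfy

$$
|X\cap S_i|\le q+1<\binom{d+k+1}{d}.
$$

With $J=4(q+1)^2$, at least $m/(2(q+1))$ of them are not exceptional. Each has $p_ia_i^{2k+2}\ge\varepsilon^{k+1}/(m\kappa^{2k+3})$. Apply Corollary B.2 with $n=k+1$ and use $V\le\varepsilon$.

Dividing these bounds gives (3). ∎

**Proof of Proposition 5.2(i) and (ii).** (i) By continuity, a subset of positive measure of the distinguished cluster outranks every point of the other clusters. This subset contains $B$ nodes with probability tending to one.

Now assume (2). Then $\eta-a_m\ge2\sqrt\theta\log(3\sqrt m)>3\ge 3a_m$, so $\delta>4d_m$. Since $\log(3\sqrt m)\ge1$, we also have $e^{-(\eta-a_m)^2/2}\le\zeta:=(9m)^{-\theta}$.

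The kernel matrix of the centers has least eigenvalue at least $1-m\zeta\ge1/2$. So does its Schur complement after conditioning on $f(c_m)$. Let $x$ be an endpoint of $S_m$. Given $f(c_m)$, the covariance of $f(x)$ with each other $f(c_j)$ is a difference of two numbers in $[0,\zeta]$. Therefore

$$
v_{X_0}(x)\ge1-e^{-a_m^2}-2m\zeta^2 .
$$

On the other clusters, $v_{X_0}\le1-e^{-a_{m-1}^2}$. For $\theta\ge2$,

$$
e^{-a_{m-1}^2}-e^{-a_m^2}\ge\frac{4\log\theta}{e\theta}>2\cdot81^{-\theta}\ge2m\zeta^2 .
$$

So the maximum is attained only in $S_m$.

(ii) Consider the determinant for polynomial interpolation of degree $k$ at the origin and $\binom{d+k}{d}-1\le q$ further points. It is a nonzero polynomial in those points, because any unisolvent set can be translated to contain the origin. Almost surely, then, every choice of $q$ nodes in a cluster, together with its center, has a finite norming constant. These constants depend only on the relative positions, and there are finitely many choices. ∎

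Part (iii) is proved in Appendix E.

## Appendix D. Proofs of Theorems 5.3 and 5.4

**Proof of Theorem 5.3.** Let $U$ be uniform on $[-1,1]$. The quantity $\mathbb E[U^2(U-u_1)^2(U-u_2)^2]$ is convex in each of $u_1,u_2\in[-1,1]$. It equals $176/105$ when $u_1=u_2=\pm1$, and $8/105$ when $u_1=-u_2=\pm1$. Lemma A.1(ii) therefore gives

$$
\mathrm{MSE}(\mathrm{Div})\le\frac{88}{315}\sum_ip_ia_i^6\le\frac{88}{315}\,\varepsilon^2V. \tag{12}
$$

On a cluster missed by Max, (7) with $P(z)=z$ gives $v_X(x)\ge e^{-\varepsilon}(1-6s_i)(x-c_i)^2$. This is trivially true when $s_i\ge1/6$.

The $j$-th foreign center on either side of a labeled point is at distance at least $3j\eta/4$ from it. There are $3m$ labeled points, so

$$
\sum_is_i\le3m\cdot2\cdot\frac{16}{9\eta^2}\cdot\frac{\pi^2}{6}\le\frac{18m}{\eta^2}.
$$

The missed clusters have total weight at least $1/(1+\tau)$, and every $w_i\le\tau/(1+\tau)$. Hence

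$$
\mathrm{MSE}(\mathrm{Max})\ge\frac{e^{-\varepsilon}V}{3(1+\tau)}\Big(1-\frac{108\,m\tau}{\eta^2}\Big).
$$

Together with (12), this proves (4).

To compare with (1), put $u=\varepsilon/2\le1$. Then

$$
\frac{1+r_m^2}{1-r_m}=\frac{e^{-u/2}\cosh u}{\sinh(u/2)}\le\frac4\varepsilon .
$$

So the right side of (1) is at most $\frac{2}{(1+\tau)\varepsilon}-\frac83$, which is negative unless $\varepsilon\le3/4$. For $\varepsilon\le3/4$ and $\eta^2\ge324m\tau$, the right side of (4) is at least $\frac{3}{8(1+\tau)\varepsilon^2}$, because $\frac{105}{88}\cdot\frac23e^{-3/4}>\frac38$. The arithmetic–geometric mean inequality gives

$$
\frac{3}{8(1+\tau)\varepsilon^2}+\frac83\ge\frac{2}{\sqrt{1+\tau}\,\varepsilon}\ge\frac{2}{(1+\tau)\varepsilon},
$$

which completes the comparison.

In the stated limit, all $a_i$ and $s_i$ tend to zero. Then (7) matches Lemma A.1(ii) up to a factor $1+o(1)$ for $P=z$, and also for $P=z(z^2-a_i^2)$, whose squared norm is $6+a_i^4$. Under Max, the cluster $S_m$ contributes $O(a_m^6)$. Thus

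$$
\mathrm{MSE}(\mathrm{Max})\sim\frac13\sum_{i<m}p_ia_i^2,\qquad \mathrm{MSE}(\mathrm{Div})\sim\frac4{315}\sum_ip_ia_i^6 .\qquad∎
$$

**Remark D.1.** Fix a large $\theta$, equal masses, $d_{m-1}^2=4\log\theta$ and $d_m^2=8\log\theta$, and give the other clusters radius $1/m$. Then $\tau\le2$. Place $c_{m-1}$ and $c_m$ at the least distance allowed by (2), which is $O(\log m)$, and place the other centers very far away.

For a large pool, the batch of Max lies in $S_m$ with high probability. On both large clusters, Lemma A.1(ii) then bounds the variance by $(O(\log m))^{4m}/(2m)!$. Hence $\mathrm{MSE}(\mathrm{Max})=O(m^{-2})$. On the other hand, (7) on $S_m$ gives $\mathrm{MSE}(\mathrm{Div})\ge c/m$. So the ratio tends to zero as $m\to\infty$.

**Proof of Theorem 5.4.** Let $n=\lfloor\eta^{-2}\rfloor\ge4$ and $m=n+1$. Give every cluster the radius $a=\sqrt\varepsilon<1/8$. Put $c_i=i\eta$ for $i\le n$. Place $c_m$ so far away that $s_m\le1/100$ for every labeled set of at most $(q+1)m$ points.

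A point in one of the first $n$ clusters is within $a$ of its own center. For $1\le j<n$, it is within $(j+1)\eta$ of the $j$-th nearest other center. By Lemma A.1(ii), on these clusters

$$
v_{X_0}\le a^2\,n!\,\eta^{2(n-1)}\le a^2\,\frac{n!}{n^{n-1}}\le a^2\min\Big\{\frac38,\ e\,n^{3/2}e^{-n}\Big\}.
$$

At an endpoint of $S_m$, (7) gives $v_{X_0}>a^2/2$. By Proposition 5.2(i), the batch of Max lies in $S_m$ with probability tending to one. In that case $v_X\le a^2(2a)^{2B}\le a^2e^{-n}$ on $S_m$, and so

$$
\mathrm{MSE}(\mathrm{Max})\le e\,n^{3/2}e^{-n}a^2 .
$$

For Div, move the origin to $c_m$ and apply (7) to the monic polynomial $P$ whose roots are the $q+1$ labeled points of $S_m$. Its norm is bounded in terms of $q$. Rescaling to $[-1,1]$ and using that $P$ is monic shows that $\int P^2d\mu_m\ge c(q)\,a^{2q+2}$. Hence $\mathrm{MSE}(\mathrm{Div})\ge c'(q)\,a^{2q+2}/m$.

The ratio is thus at most $C(q)\,n^{5/2}e^{-n}\varepsilon^{-q}\le C_q\,e^{-1/(2\eta^2)}\varepsilon^{-q}$. ∎

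## Appendix E. Proofs of Theorem 5.5 and Proposition 5.2(iii)

Norming constants and $k$-means++ are scale invariant, so we now take $d_m=1$. We use two published facts about a nonzero real polynomial $P$ of degree at most $n$ on a ball $\Omega\subset\mathbb R^d$ of radius $2$.

- *Wongkew [Won93].* The points of $\Omega$ within distance $t$ of $\{P=0\}\cap\Omega$ have volume at most $C_d\sum_{j=1}^d(nt)^j$.
- *Brudnyi–Ganzburg [BG73].* If $E\subset\Omega$ has positive volume, then $\sup_\Omega|P|\le(4d\,\mathrm{vol}\,\Omega/\mathrm{vol}\,E)^n\sup_E|P|$.

For $h\le1/5$, partition $\mathbb R^d$ into a grid of cubes of diameter $h$. Each cluster meets at most $H=(4\sqrt d/h)^d$ cubes. For balanced clusters, $\mu$ has density at most $A/m$, where $A=A(d,\kappa)$. So a cube contains at most

$$
\bar n=\frac{AN}{m}\Big(\frac h{\sqrt d}\Big)^d=\frac{4^dAN}{mH}
$$

nodes in expectation. Call the pool *regular* if no cube contains more than $2\bar n$ nodes. By the Chernoff bound, regularity fails with probability at most $mHe^{-\bar n/3}$.

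**Lemma E.1.** *Suppose that the pool is regular and that at least $\gamma N/(2m)$ nodes of $S_i$ lie within $4h$ of a finite set $Y\subset S_i$. Then $Y$ is $(n,C_1^n)$-norming for every $n\le b_1/h$, where $b_1,C_1>0$ depend only on $d,\kappa,\gamma$.*

*Proof.* Let $\Omega$ be the ball of radius $2$ about $c_i$, and let $U\subset\Omega$ be the union of the cubes that contain these nodes. Regularity gives $\mathrm{vol}\,U\ge\gamma/(4A)$. Every point of $U$ is within $5h$ of $Y$.

Let $\deg P\le n$ and $\max_Y|P|<1$. If $x\in U$ and $|P(x)|>1$, then the segment from $x$ to its nearest point of $Y$ contains a zero of $P^2-1$. By Wongkew's bound, such points $x$ have volume at most $\gamma/(8A)$ when $nh\le b_1$ and $b_1$ is small enough. So $|P|\le1$ on a subset of $\Omega$ of volume at least $\gamma/(8A)$. The Brudnyi–Ganzburg inequality completes the proof. ∎

**Proof of Proposition 5.2(iii).** The case $k=0$ is trivial. Otherwise, let $Y$ be the more uncertain half of the nodes in $S_i$. Take $\gamma=1/(2\kappa)$ and $h=\min(1/5,b_1/k)$. With probability tending to one, Lemma E.1 applies in every cluster and shows that $Y$ is $(k,C_1^k)$-norming.

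The polynomials of degree at most $k$ that vanish at $c_i$ form a space of dimension $\binom{d+k}{d}-1\le q$. Choose that many nodes of $Y$ to maximize the absolute interpolation determinant for this space (the classical Fekete choice), and add arbitrary nodes of $Y$ to reach $q$. The maximum is nonzero because $Y$ is norming. By Cramer's rule, the cardinal polynomials are bounded by $1$ on $Y$. Expanding $P-P(c_i)$ in them gives $\Lambda\le(2q+1)C_1^k$. ∎

**Proof of Theorem 5.5(a).** Choose $h$ so that $H=\gamma q/16$. If $h>1/5$, then $q$ is bounded in terms of $d$ and $\gamma$. For small $c$ we then have $k'=0$, and $\mathrm{MSE}\le\varepsilon$ proves the claim. So assume $h\le1/5$.

The pool is regular except with probability $Be^{-cN/B}$. Fix a regular pool for which $\mathcal C$ is representative. Put $\mathcal C_i=\mathcal C\cap S_i$ and $w=\gamma/m\le1/2$, so that $|\mathcal C_i|\ge w|\mathcal C|$.

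*Seeding.* Let $\Delta(x)$ be the distance from $x$ to the current seeds. After the first seed, each step picks a candidate with probability proportional to $\Delta^2$. Call a step *far* if the new seed has $\Delta>h$, and *near* otherwise. A far step enters a cube with no earlier seed, so each cluster receives at most $H$ far steps. Hence there are at least $B-1-mH\ge B/2$ near steps.

Call cluster $i$ *unfinished* while $\sum_{x\in\mathcal C_i}\Delta(x)^2>2h^2|\mathcal C_i|$. This sum never increases. While $i$ is unfinished, its candidates with $\Delta>h$ have total sampling weight above $h^2|\mathcal C_i|$. All candidates with $\Delta\le h$ together have weight at most $h^2|\mathcal C|$. Thus, given the past,

$$
\Pr[\text{far step in }S_i]\ge w\,\Pr[\text{near step}].
$$

Start a process $Z$ at $1$. Multiply it by $1/2$ at each far step in $S_i$ and by $1+w/2$ at each near step, and stop it once $i$ is finished. By the last display, $Z$ is a nonnegative supermartingale. If $i$ is unfinished at the end, then, using $\log(1+w/2)\ge2w/5$,

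$$
Z\ge2^{-H}(1+w/2)^{B/2}\ge e^{-\gamma q/16+\gamma q/5}\ge e^{\gamma q/8}.
$$

By Markov's inequality and a union bound, all clusters finish except with probability $me^{-\gamma q/8}$. Assume that they do.

*Lloyd iterations.* The clusters have diameter at most $2$ and are more than $2$ apart. A finished cluster therefore contains a seed. By induction, every candidate is assigned to a mean in its own cluster, and every mean stays in its cluster. So the iterations act separately on each $\mathcal C_i$ and do not increase its sum of squared distances.

*Labeled nodes.* Let $u$ be the mean nearest to a candidate $x\in\mathcal C_i$, and let $y$ be the candidate labeled for $u$. Then $y\in S_i$ and $|y-u|\le|x-u|$, so $|x-y|\le2|x-u|$. The mean squared distance from $\mathcal C_i$ to $X\cap S_i$ is thus at most $8h^2$. By Markov's inequality, at least half of $\mathcal C_i$ lies within $4h$ of $X\cap S_i$.

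Since $1/h$ is a constant multiple of $q^{1/d}$, Lemma E.1 applies with $n=k'$ when $c$ is small. Lemma A.1(iii) then gives $\mathrm{MSE}\le4e\,C_1^{2k'}\varepsilon^{k'+1}\le(C\varepsilon)^{k'+1}$. ∎

**Proof of Theorem 5.5(b).** For $x\in S_i$, call $|x-c_i|$ the offset of $x$. Lemma A.1(i) and (7), with $P$ the linear form in the direction of $x-c_i$, show that $\theta\,v_{X_0}(x)\to|x-c_i|^2$ uniformly as $\theta\to\infty$ and $\delta^2/\theta\to\infty$. Let $g(R)$ be the $\mu$-mass of the points with offset above $R$. The function $g$ is continuous, and $g(d_1)=\rho_*$.

Suppose $\rho>\rho_*$. Choose $0<R<R'<d_1$ with $g(R)<\rho$. For large parameters, every node with offset above $R'$ outranks every node with offset at most $R$. By the law of large numbers, $\mathcal C$ contains a node of the second kind with probability tending to one. It then contains all nodes of the first kind, and these make up a fraction of each cluster that is bounded away from zero.

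Suppose $\rho<\rho_*$. Choose $R>d_1$ with $g(R)>\rho$. The nodes with offset above $R$ outrank all of $S_1$, and with probability tending to one there are more than $|\mathcal C|$ of them. Then $S_1$ receives no new label. Take $J>2(q+1)m$, so that no cluster is exceptional. Corollary B.2 with $n=1$ gives $\mathrm{MSE}\ge c'/\theta$. ∎
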